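\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{propo}[thm]{Proposition}

\def\p{{\sf P}}
\def\np{{\sf NP}}
\def\npc{{\sf NP}-complete}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EQ}{\operatorname{EQ}}
\newcommand{\NEQ}{\operatorname{NEQ}}
\title{Positive Not-All-Equal SAT on three partitions\\ and the Platonic solids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which clause sizes make \textsc{Positive Not-All-Equal Sat} hard when the clauses form three partitions. Fix integers $2\le p\le q\le r$ and consider the instances in which
\begin{enumerate}[(i)]
\item the clauses are given as three partitions of the variable set, and
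\item the clauses of these partitions have sizes $p$, $q$ and $r$, respectively.
\end{enumerate}
If $1/p+1/q+1/r\le 1$, then every instance is not-all-equal-satisfiable. Otherwise the problem is \npc, except for $(2,2,2)$, and it remains so when any two clauses share at most one variable. The hard triples are thus $(2,2,r)$ with $r\ge3$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$. We obtain their hardness from the polygon, the tetrahedron, the cube and the dodecahedron. The case $(3,3,3)$ confirms a conjecture of Darmann, D\"ocker and Dorn.

The same inequality governs planar formulas made of any number $k\ge3$ of classes of disjoint positive clauses, with one prescribed clause size per class: all such formulas are not-all-equal-satisfiable if and only if the three smallest sizes have reciprocal sum at most one. We also classify the triples when negations are allowed, and we study the effect of preassigning a bounded number of variables.
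\end{abstract}

\section{Introduction}

In \textsc{Not-All-Equal Sat} one looks for a truth assignment that gives every clause both a true and a false literal. Such an assignment is said to \emph{nae-satisfy} the formula. By Schaefer's dichotomy theorem~\cite{Schaefer}, the problem is \npc\ already for clauses that consist of three unnegated variables.

Several papers determine how few appearances per variable suffice for hardness in the absence of negations. For clauses of size three, four appearances suffice (Darmann and D\"ocker~\cite{DD}), while three appearances give a problem in \p\ (Ferreira Antunes Filho~\cite{Filho}). If clauses of size two are admitted as well, then three appearances suffice (Kratochv\'il and Tuza~\cite{KT}). Darmann, D\"ocker and Dorn~\cite{DDD} added the requirement that the clauses form $k$ partitions of the variable set. For clauses of size three they proved \np-completeness for each $k\ge4$, even for \emph{linear} formulas, in which two clauses never share two variables. They showed that linear formulas with $k=3$ are always nae-satisfiable, and they conjectured that linearity is not needed for this. They also constructed hard instances with three partitions whose clause sizes are $(2,2,3)$ and $(2,3,3)$ \cite[Thms.~4.2 and~4.3]{DDD}.

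So three partitions can give a trivial problem or a hard one, depending on the clause sizes. Where is the boundary? We approach this question through an example. Take twelve variables $x_{ij}$, where $i,j\in\{1,2,3,4\}$ and $i\ne j$, and the partitions
\begin{align*}
C_1&:=\{\{x_{ij},x_{ji}\}\mid 1\le i<j\le4\},\\
C_2&:=\{\{x_{12},x_{13},x_{14}\},\,\{x_{21},x_{23},x_{24}\},\,\{x_{31},x_{32},x_{34}\},\,\{x_{41},x_{42},x_{43}\}\},\\
C_3&:=\{\{x_{12},x_{23},x_{31}\},\,\{x_{13},x_{34},x_{41}\},\,\{x_{14},x_{42},x_{21}\},\,\{x_{24},x_{43},x_{32}\}\}.
\end{align*}
Read $x_{ij}$ as ``the edge $ij$ of the tetrahedron is directed from $i$ to $j$''. Then $C_1$ asks for an orientation of the edges, $C_2$ forbids sources and sinks, and $C_3$ forbids faces bounded by a directed cycle. No such orientation exists, by a classical discrete version of the hairy ball theorem (see Glass~\cite{Glass}; a proof is included in Proposition~\ref{propo:solids}). In the same way, the cube gives a no-instance with sizes $(2,3,4)$. The dodecahedron gives one with sizes $(2,3,5)$, although it has only $62$ clauses on $60$ variables.

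\paragraph{Our contribution.}
Our main result (Theorem~\ref{thm:main}) shows that these solids and the polygons account for all hard cases. Consider positive formulas given as three partitions with clause sizes $2\le p\le q\le r$.
\begin{enumerate}[(i)]
\item If $1/p+1/q+1/r>1$ and $(p,q,r)\ne(2,2,2)$, then nae-satisfiability is \npc, even for linear formulas.
\item If $1/p+1/q+1/r\le1$, then every formula is nae-satisfiable, whether it is linear or not.
\end{enumerate}
The remaining triple $(2,2,2)$ is a case of graph bicoloring. The inequality in (i) is the one that singles out the finite triangle groups and the Dynkin diagrams of types $D$ and $E$. The principal new cases are $(2,3,4)$ and $(2,3,5)$, for which we know of no earlier hardness result. Statement (ii) contains the conjecture from~\cite{DDD}.

We prove three further results. First, when negations are allowed and linearity is not required, the three triples with reciprocal sum exactly one acquire no-instances but remain in \p. Second, planar positive formulas with all clauses of size at least three are known to be nae-satisfiable (Pilz~\cite{Pilz}; see \cite[Thm.~4.4]{DDD}). We determine exactly how far this extends to formulas that consist of $k\ge 3$ classes of disjoint clauses with prescribed sizes, size two included. Only the three smallest sizes matter. Third, we allow any number of partitions and preassign a bounded number of variables. The problem is then in \p\ if the reciprocal sum of the sizes is below one. It is \npc\ if the sum is above one, some size is at least three, and the bound is large enough.

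Two of our tools are borrowed. The linear algebra behind (ii) is Seymour's~\cite{Seymour}, and it directly covers reciprocal sums below one. For sum exactly one we add the linear dependence between two partitions that was observed in \cite[Prop.~3.10]{DDD}. For (i) we turn a minimal no-instance into a gadget, an idea familiar from the work of Kratochv\'il, Savick\'y and Tuza~\cite{KST} on \textsc{Sat}. Goswami and Srinivasan~\cite{GS} give a result of the same kind for \textsc{Not-All-Equal Sat} with negations, uniform clause size and bounded degree. In our setting the gadget must also respect the partitions. This is possible because in the formulas of the solids every assignment fails on at least \emph{two} clauses.

A positive formula is a hypergraph, and a nae-satisfying assignment is a coloring of its vertices with two colors that leaves no edge monochromatic. Our main result therefore also classifies \textsc{Bicolorability} for unions of three uniform perfect matchings (Corollary~\ref{cor:hyper}).

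Section~\ref{sec:prelim} fixes the notation and recalls the linear algebra. Section~\ref{sec:main} proves the dichotomy. Negations, planarity and preassigned variables are treated in Section~\ref{sec:additional}, and Section~\ref{sec:conclusion} lists some questions that remain.

\section{Preliminaries}\label{sec:prelim}

A \emph{literal} over a finite set $V$ of variables is a variable $x$ or its negation $\overline{x}$. A \emph{clause} is a non-empty set of literals whose variables are distinct, and a \emph{formula} is a finite collection of clauses. Repeated clauses are allowed and count as different members of the collection. A formula is \emph{positive} if it contains no negation, and \emph{linear} if any two of its members have at most one variable in common. Its \emph{incidence graph} joins each clause to the variables in it. We call a formula \emph{connected} or \emph{planar} if this graph is.

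An assignment $\beta\colon V\to\{T,F\}$ \emph{nae-satisfies} a clause if it makes one of its literals true and another one false. It nae-satisfies a formula if it nae-satisfies all of its clauses. Exchanging $T$ and $F$ throughout preserves this property; we call the resulting assignment the \emph{complement} of $\beta$. A formula is \emph{critical} if it is not nae-satisfiable, every proper subcollection is nae-satisfiable, and every variable appears in some clause.

A \emph{profile} is a tuple $\pi=(r_1,\ldots,r_k)$ of integers with $k\ge2$ and $2\le r_1\le\dots\le r_k$. Profiles are always fixed and are not part of the input. We put
\[
\sigma(\pi):=\frac1{r_1}+\dots+\frac1{r_k}.
\]
A \emph{$\pi$-formula} is a formula $\cC$ given with a decomposition into collections $C_1,\ldots,C_k$, possibly empty, such that the clauses of $C_i$ have size $r_i$ and no variable appears twice in $C_i$. The clauses of $C_i$ are said to be of \emph{type} $i$. A variable \emph{misses} type $i$ if it does not appear in $C_i$, and $\cC$ is \emph{complete} if no variable misses any type. A complete positive $\pi$-formula thus consists of $k$ partitions of $V$. A complete $\pi$-formula has $\sigma(\pi)|V|$ clauses.

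We call a profile $\pi$ with $k=3$ \emph{spherical}, \emph{Euclidean} or \emph{hyperbolic} according as $\sigma(\pi)$ is greater than, equal to or less than one. The spherical triples are $(2,2,r)$ for $r\ge2$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$. The Euclidean triples are $(3,3,3)$, $(2,4,4)$ and $(2,3,6)$.

\subsection{Problem statements}

We extend the naming scheme of~\cite{DDD} to a profile $\pi=(r_1,\ldots,r_k)$.

\medskip
\noindent\fbox{\parbox{.97\textwidth}{%
\textsc{Positive Linear $\pi$-Disjoint NAE-Sat-E$k$}\\
\textbf{Instance.} A complete $\pi$-formula $\cC$ that is positive and linear.\\
\textbf{Question.} Is $\cC$ nae-satisfiable?}}
\medskip

Omitting the prefix \textsc{Positive} or \textsc{Linear} removes the corresponding requirement. Omitting the suffix \textsc{E$k$} removes the requirement of completeness. All of these problems belong to \np. For $\pi=(3,\ldots,3)$, the boxed problem is the one studied in~\cite{DDD}.

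Our reductions start from \textsc{Positive NAE-$3$-Sat-E$4$}. This is nae-satisfiability for positive formulas in which every clause has size three and every variable appears exactly four times. It is \npc~\cite{DD}.

\subsection{On reasoning steps: Kernel vectors as partial assignments}\label{sub:kernel}

The \emph{matrix} $A$ of a formula $\cC$ over $V$ has a row for each clause and a column for each variable. Its entry $A_{c,x}$ is $1$ if $x\in c$, it is $-1$ if $\overline{x}\in c$, and it is $0$ otherwise. For $U\subseteq V$, let $\cC[U]$ consist of the clauses whose variables all lie in $U$, and let $A[U]$ be the matrix of $\cC[U]$ as a formula over $U$. In a $\pi$-formula, $\cC[U]$ has at most $|U|/r_i$ clauses of type $i$. Hence
\begin{equation}\label{eq:count}
|\cC[U]|\le\sigma(\pi)\,|U|,
\end{equation}
and equality requires every clause that contains a variable of $U$ to lie in $\cC[U]$.

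A vector $z\in\mathbb{R}^V$ defines a partial assignment $\beta_z$ on its support: set $x$ to $T$ if $z_x>0$, and to $F$ if $z_x<0$. The following argument is due to Seymour~\cite{Seymour} for hypergraphs; see Kullmann~\cite{Kullmann} for the setting with negations.

\begin{lem}\label{lem:kernel}
Let $\cC$ be a formula over $V$ with matrix $A$.
\begin{enumerate}[(a)]
\item Let $B$ be a real matrix whose entries have the same signs as those of $A$, and let $Bz=0$. Then every clause that contains a variable from the support of $z$ has a true and a false literal under $\beta_z$.
\item If $A[U]$ has rank less than $|U|$ for every non-empty $U\subseteq V$, then $\cC$ is nae-satisfiable, and a nae-satisfying assignment can be found in polynomial time.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For such a clause $c$, the sum $\sum_x B_{c,x}z_x$ is zero and has a non-zero term. It therefore has a positive term and a negative term. These belong to a true and a false literal, respectively.

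(b) Start with $U=V$. Compute a vector $z\ne0$ with $A[U]z=0$, and assign the variables in its support $Z$ according to $\beta_z$. By (a), this nae-satisfies all clauses of $\cC[U]$ that are not in $\cC[U\setminus Z]$. Repeat with $U\setminus Z$ until no variable is left.
\end{proof}

In particular, (b) applies whenever $|\cC[U]|<|U|$ for all non-empty $U\subseteq V$.

\section{Computational complexity of \textsc{Positive Linear $(p,q,r)$-Disjoint NAE-Sat-E$3$}}\label{sec:main}

We first construct the no-instances announced in the introduction. Section~\ref{sub:spare} gives a general criterion that turns a suitable no-instance into a hardness proof, and Section~\ref{sub:spherical} applies it to the spherical triples. The other triples are handled in Section~\ref{sub:easy}. Section~\ref{sub:summary} collects the results.

\begin{propo}\label{propo:solids}
For every spherical triple $\pi$ there is a complete positive $\pi$-formula $\cG_\pi$ that is linear, connected and planar, and in which every assignment fails to nae-satisfy at least two clauses.
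\end{propo}

\begin{proof}
Write $\pi=(2,q,r)$. Choose a connected graph $P$, drawn on the sphere, in which every vertex has degree $q$ and every face is bounded by a cycle of length $r$. The table lists our choices, where a cycle of length two is a pair of parallel edges.
\begin{center}
\begin{tabular}{llcc}
$\pi$ & $P$ & variables of $\cG_\pi$ & clauses of $\cG_\pi$\\\hline
$(2,2,r)$ & cycle of length $r$ & $2r$ & $2r+2$\\
$(2,3,3)$ & tetrahedron & $12$ & $14$\\
$(2,3,4)$ & cube & $24$ & $26$\\
$(2,3,5)$ & dodecahedron & $60$ & $62$
\end{tabular}
\end{center}
The variables of $\cG_\pi$ are the \emph{darts} of $P$, that is, its edges taken with either of their two directions. There are three types of clauses:
\begin{enumerate}
\item for each edge, its two darts;
\item for each vertex, the $q$ darts that leave it;
\item for each face, the $r$ darts that have this face on their left.
\end{enumerate}
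This is a complete positive $\pi$-formula. Let $n$ be the number of darts, so that $P$ has $n/2$ edges. By Euler's formula, $P$ has $n/2+2$ vertices and faces in total. Hence $\cG_\pi$ has $n+2$ clauses.

The two darts of an edge leave different vertices and have different faces on their left. The darts in a clause of type~3 form a directed cycle, so they leave different vertices. Thus $\cG_\pi$ is linear. It is connected because $P$ is connected.

To see that $\cG_\pi$ is planar, draw each clause at the corresponding vertex, edge midpoint or face center. These points are the corners of the triangles in the barycentric subdivision of $P$. Each dart determines one such triangle, spanned by the vertex it leaves, the midpoint of its edge and the center of the face on its left. Different darts determine different triangles. We draw each dart inside its triangle and join it to the three corners.

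It remains to count nae-satisfied clauses. For a dart $d$, let $\rho_1(d)$ be the reverse of $d$, and let $\rho_3(d)$ be the successor of $d$ along the face on its left. Then
\[
\rho_2(d):=\rho_3(\rho_1(d))
\]
is the next dart after $d$ in clockwise order among the darts that leave the same vertex. So the clauses of type $i$ are exactly the cycles of the permutation $\rho_i$.

Fix an assignment $\beta$, and let $D_i$ be the number of darts $d$ with $\beta(d)\ne\beta(\rho_i(d))$. The truth value changes at least twice along the cycle of a nae-satisfied clause. Hence $\beta$ nae-satisfies at most $(D_1+D_2+D_3)/2$ clauses. On the other hand, for each dart $d$ the three pairs
\[
\bigl(d,\ \rho_1(d)\bigr),\qquad \bigl(d,\ \rho_2(d)\bigr),\qquad \bigl(\rho_1(d),\ \rho_3(\rho_1(d))\bigr)
\]
form a triangle, so at most two of them receive two different truth values. Summing over all $d$, and using that $\rho_1$ is a bijection, we get $D_1+D_2+D_3\le2n$. Thus $\beta$ nae-satisfies at most $n$ of the $n+2$ clauses.
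\end{proof}

\subsection{Hardness if a no-instance has a clause to spare}\label{sub:spare}

In this section, $\pi=(r_1,\ldots,r_k)$ is an arbitrary profile. We need two lemmas. Lemma~\ref{lem:gadget} produces any number of copies of a variable, starting from a single unused appearance in a critical formula. Lemma~\ref{lem:complete} fills the collections $C_i$ up to partitions.

\begin{lem}\label{lem:gadget}
Suppose that some linear positive $\pi$-formula $\cF$ is critical but not complete. Then for every $t\ge1$ we can construct, in time polynomial in $t$, a linear positive $\pi$-formula $\EQ(x_1,\ldots,x_t)$ over $x_1,\ldots,x_t$ and auxiliary variables such that
\begin{enumerate}[(i)]
\item each of $x_1,\ldots,x_t$ misses type $k$,
\item no clause contains two of $x_1,\ldots,x_t$, and
\item an assignment for $x_1,\ldots,x_t$ extends to a nae-satisfying assignment if and only if it gives all of them the same value.
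\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ be a variable of $\cF$ that misses some type $j$. Let $c$ be a clause that contains $u$, and let $i\ne j$ be its type. Replace $u$ by a new variable $w$ in $c$, and only there. Call the modified clause $c'$ and the modified formula $\NEQ(u,w)$. This is a linear positive $\pi$-formula. In it, $u$ misses types $i$ and $j$, the variable $w$ appears only in type $i$, and no clause contains both $u$ and $w$.

Since $\cF$ is critical, the clauses other than $c$ can be nae-satisfied, and every assignment that does so gives all variables of $c$ the same value. Such an assignment nae-satisfies $c'$ exactly when $w$ gets the opposite value. Taking complements into account, we conclude that an assignment for $u$ and $w$ extends to a nae-satisfying assignment of $\NEQ(u,w)$ if and only if it gives them different values.

For $h\ge1$, form the union of the copies
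\[
\NEQ(z_0,z_1),\ \NEQ(z_1,z_2),\ \ldots,\ \NEQ(z_{2h-1},z_{2h}),
\]
each with its own auxiliary variables. A variable $z_s$ appears in type $i$ only where it plays the role of $w$, and in other types only where it plays the role of $u$. So the union is a $\pi$-formula, and every $z_s$ misses type $j$. The union is linear because two copies share at most one variable. An assignment for $z_0,\ldots,z_{2h}$ extends to a nae-satisfying one if and only if its values alternate. Therefore the $h$ variables $z_2,z_4,\ldots,z_{2h}$ have properties (ii) and (iii), and they miss type $j$.

If $j=k$, we take $h=t$ and are done. Otherwise take $h=t(r_j-1)$, and divide the variables $z_2,z_4,\ldots,z_{2h}$ into sets $Z_1,\ldots,Z_t$ of size $r_j-1$. For $1\le s\le t$, add a new variable $x_s$ and the clause $Z_s\cup\{x_s\}$ of type $j$. The new clauses are pairwise disjoint, and each of them meets each old clause in at most one variable. So the result is a linear positive $\pi$-formula. The variable $x_s$ appears in its new clause only, which gives (i) and (ii). The new clause is nae-satisfied exactly when $x_s$ differs from the common value of $z_2,z_4,\ldots,z_{2h}$, which gives (iii).
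\end{proof}

The next lemma adapts the copying construction of \cite[Lemma~3.7]{DDD}.

\begin{lem}\label{lem:complete}
Given a positive $\pi$-formula $\cC$, we can construct in polynomial time a complete positive $\pi$-formula $\cC'$ that contains $\cC$, such that every nae-satisfying assignment of $\cC$ extends to one of $\cC'$. If $\cC$ is linear, then so is $\cC'$.
\end{lem}

\begin{proof}
We carry out the following step for $i=1,\ldots,k$. Take $r_i$ disjoint copies of the current formula, and identify the current formula with the first copy. For each variable $x$ that misses type $i$, add a clause of type $i$ that consists of the $r_i$ copies of $x$.

After this step no variable misses type $i$, and a type that no variable missed before is still missed by none. The new clauses are pairwise disjoint and have one variable in each copy, so linearity is preserved. A nae-satisfying assignment $\beta$ of the first copy extends to the new formula: use $\beta$ on the first $r_i-1$ copies and its complement on the last one. In total, the number of variables grows by the constant factor $r_1\cdots r_k$.
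\end{proof}

\begin{thm}\label{thm:criterion}
Let $\pi=(r_1,\ldots,r_k)$ be a profile with $r_k\ge3$. Suppose that there is a connected linear positive $\pi$-formula $\cG$ that is still not nae-satisfiable after one of its clauses has been deleted. Then \textsc{Positive Linear $\pi$-Disjoint NAE-Sat-E$k$} is \npc.
\end{thm}

\begin{proof}
Choose an inclusion-minimal subcollection $\cF$ of $\cG$ that is not nae-satisfiable, and regard it as a formula over the variables that appear in it. Then $\cF$ is critical, and $\cF\ne\cG$ by assumption. Since $\cG$ is connected, some clause of $\cG$ outside $\cF$ contains a variable of $\cF$. In $\cF$, this variable misses the type of that clause. So $\cF$ is not complete, and Lemma~\ref{lem:gadget} applies.

Let $\mathcal{I}$ be an instance of \textsc{Positive NAE-$3$-Sat-E$4$}. Write each clause $\{x,y,z\}$ as a list $(x,y,z,\ldots,z)$ of length $r_k$. If a variable $x$ has $t$ entries in all lists together, replace these entries by $t$ new variables $x_1,\ldots,x_t$, and add $\EQ(x_1,\ldots,x_t)$ with its own auxiliary variables. Finally, turn each list into a clause of type $k$. Let $\cC$ be the resulting formula.

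The clauses that come from the lists are pairwise disjoint. Hence $\cC$ is a positive $\pi$-formula by property~(i) of Lemma~\ref{lem:gadget}, and it is linear by property~(ii). By property~(iii), $\cC$ is nae-satisfiable if and only if $\mathcal{I}$ is. Lemma~\ref{lem:complete} now yields an equivalent formula that is also complete. All steps take polynomial time.
\end{proof}

\subsection{Hardness for spherical triples}\label{sub:spherical}

\begin{thm}\label{thm:hard}
Let $\pi=(r_1,\ldots,r_k)$ be a profile with $k\ge3$ and $r_k\ge3$. If $(r_1,r_2,r_3)$ is spherical, then \textsc{Positive Linear $\pi$-Disjoint NAE-Sat-E$k$} is \npc.
\end{thm}

\begin{proof}
View $\cG_{(r_1,r_2,r_3)}$ as a $\pi$-formula with $C_i=\emptyset$ for $i>3$. By Proposition~\ref{propo:solids}, it meets the hypothesis of Theorem~\ref{thm:criterion}.
\end{proof}

The criterion also accounts for the hardness of $k\ge4$ partitions into triples, proved in~\cite{DDD}. The no-instance in \cite[Prop.~3.1]{DDD} has nine variables and twelve clauses, and any two variables lie in exactly one common clause. Under any assignment, at most $4\cdot5=20$ pairs of variables have different values. A nae-satisfied clause contains two such pairs, so at least two clauses always fail.

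\subsection{Instances with reciprocal sum at most one are nae-satisfiable}\label{sub:easy}

For the positive result, the clauses of a partition need not have equal size.

\begin{propo}\label{propo:easy}
Let $\cC$ be a positive formula that consists of $k\ge2$ partitions $C_1,\ldots,C_k$ of $V$. Suppose that $\sum_{c\ni x}1/|c|\le1$ for every $x\in V$, where the sum is over the $k$ clauses that contain $x$. Then $\cC$ is nae-satisfiable, and a nae-satisfying assignment can be found in polynomial time.
\end{propo}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:kernel}(b). For a non-empty set $U\subseteq V$ we have
\[
|\cC[U]|=\sum_{x\in U}\ \sum_{c\in\cC[U],\ c\ni x}\frac1{|c|}\le|U|.
\]
If the inequality is strict, then $A[U]$ has fewer than $|U|$ rows. Otherwise every inner sum equals one, so every clause that meets $U$ lies in $\cC[U]$. In that case the rows of $A[U]$ that come from $C_1$ add up to the all-ones vector, and so do the rows that come from $C_2$. The $|U|$ rows are then linearly dependent. In both cases $A[U]$ has rank less than $|U|$.
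\end{proof}

For three partitions into triples, this is the statement conjectured in \cite[Sec.~5]{DDD}.

\subsection{Summary: A dichotomy with respect to the clause sizes}\label{sub:summary}

\begin{thm}\label{thm:main}
Let $2\le p\le q\le r$ be fixed integers. Both \textsc{Positive Linear $(p,q,r)$-Disjoint NAE-Sat-E$3$} and its version without linearity are
\begin{itemize}
\item \npc\ if $(p,q,r)$ is $(2,3,3)$, $(2,3,4)$, $(2,3,5)$, or $(2,2,r)$ with $r\ge3$;
\item in \p\ if $(p,q,r)=(2,2,2)$, although no-instances exist;
\item trivial in all other cases, that is, if $1/p+1/q+1/r\le1$: every instance is a yes-instance.
\end{itemize}
\end{thm}

\begin{proof}
The first item is Theorem~\ref{thm:hard}, and the last one follows from Proposition~\ref{propo:easy}. For $(2,2,2)$, the problem asks whether a multigraph is bipartite, and Proposition~\ref{propo:solids} provides a no-instance.
\end{proof}

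In the language of hypergraphs, the theorem reads as follows.

\begin{cor}\label{cor:hyper}
For $2\le p\le q\le r$, let $\mathcal{H}$ be the family of linear hypergraphs given with a decomposition into three perfect matchings whose edges have sizes $p$, $q$ and $r$, respectively. All members of $\mathcal{H}$ are bicolorable if and only if $1/p+1/q+1/r\le1$. If this inequality fails and $r\ge3$, then \textsc{Bicolorability} is \npc\ on $\mathcal{H}$.
\end{cor}

\section{Additional results: Negations, planarity, preassigned variables}\label{sec:additional}

We now vary the problem in three ways. Allowing negations separates the Euclidean triples from the hyperbolic ones (Section~\ref{sub:negations}). Requiring planarity (Section~\ref{sub:planar}) or preassigning some variables (Section~\ref{sub:preassigned}) leads to results for any number of types.

\subsection{Trichotomy for instances with negations}\label{sub:negations}

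A real square matrix is \emph{sign-nonsingular} if every real matrix whose entries have the same signs is nonsingular. This property can be tested in polynomial time, as shown by Robertson, Seymour and Thomas~\cite{RST} and by McCuaig~\cite{McCuaig}. Its relevance to formulas with as many clauses as variables is known~\cite{Seymour,Kullmann}, and membership in \p\ for $(3,3,3)$ is also contained in~\cite{Filho}. We include the short argument in the form that we need.

\begin{thm}\label{thm:negations}
Let $\pi\ne(2,2,2)$ be a profile with $k=3$. For \textsc{$\pi$-Disjoint NAE-Sat-E$3$}, where negations are allowed and linearity is not required, the following holds.
\begin{itemize}
\item If $\pi$ is spherical, the problem is \npc.
\item If $\pi$ is Euclidean, the problem has no-instances and is in \p.
\item If $\pi$ is hyperbolic, every instance is a yes-instance.
\end{itemize}
\end{thm}

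\begin{proof}
The first item follows from Theorem~\ref{thm:main}, and the last one from~\eqref{eq:count} and Lemma~\ref{lem:kernel}(b). So let $\pi$ be Euclidean.

For membership in \p, we may treat each component separately. Let $\cC$ be a connected instance. Its matrix $A$ is square. We claim that $\cC$ is nae-satisfiable if and only if $A$ is not sign-nonsingular.

``$\Rightarrow$'' Encode a nae-satisfying assignment as a vector $z\in\{1,-1\}^V$. In each row $c$, the non-zero products $A_{c,x}z_x$ take both signs. Divide each non-zero entry $A_{c,x}$ by the number of products in its row that have the sign of $A_{c,x}z_x$. The resulting matrix $B$ has the same signs as $A$, and $Bz=0$.

``$\Leftarrow$'' Let $B$ have the same signs as $A$, and let $Bz=0$ with $z\ne0$. Let $W$ be the set of variables outside the support of $z$. By Lemma~\ref{lem:kernel}(a), it suffices to nae-satisfy $\cC[W]$. Every non-empty $U\subseteq W$ is a proper subset of $V$. As $\cC$ is connected, some clause has variables both inside and outside $U$. So~\eqref{eq:count} is strict for $U$, and Lemma~\ref{lem:kernel}(b) applies to $\cC[W]$.

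It remains to give a no-instance for each Euclidean triple.

\medskip
\underline{Case $(2,4,4)$:} Let $C_1=\{\{x,x'\},\{y,y'\}\}$, $C_2=\{\{x,\overline{x'},y,\overline{y'}\}\}$ and $C_3=\{\{x,\overline{x'},\overline{y},y'\}\}$. Given $C_1$, the clause in $C_2$ requires $x$ and $y$ to differ, and the clause in $C_3$ requires them to agree.

\medskip
\underline{Case $(2,3,6)$:} Let $C_1=\{\{x,x'\},\{y,y'\},\{z,z'\}\}$ and $C_2=\{\{x,\overline{x'},y\},\{\overline{y'},z,\overline{z'}\}\}$. These clauses force $x$, $\overline{y}$ and $z$ to have the same value. Then the only clause of $C_3=\{\{x,\overline{x'},\overline{y},y',z,\overline{z'}\}\}$ is not nae-satisfied.

\medskip
\underline{Case $(3,3,3)$:} Take variables $x_i$ with indices modulo $6$. Let $c_i=\{x_{i-1},x_i,x_{i+1}\}$ for even $i$ and $c_i=\{x_{i-1},\overline{x_i},x_{i+1}\}$ for odd $i$. Put $C_j=\{c_j,c_{j+3}\}$ for $j\in\{1,2,3\}$. Given an assignment, let $\delta_i=1$ if $x_i$ and $x_{i+1}$ differ, and $\delta_i=0$ otherwise. The clause $c_i$ requires $\delta_{i-1}+\delta_i\ge1$ if $i$ is even, and $\delta_{i-1}+\delta_i\le1$ if $i$ is odd. Summing over the even and over the odd indices gives $\sum_i\delta_i=3$. This is impossible, since the truth value changes an even number of times around a cycle.
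\end{proof}

\subsection{Planar instances with any number of types}\label{sub:planar}

Every planar positive formula whose clauses have size at least three is nae-satisfiable. This follows from a construction of Pilz~\cite[Thm.~12]{Pilz}, as noted in \cite[Thm.~4.4]{DDD}. The next theorem shows for which profiles the conclusion survives the admission of clauses of size two. Its instances need not be linear or complete. For the counting step, compare Pilz's result on the ordinary satisfiability of planar formulas with at least four variables per clause~\cite[Thm.~16]{Pilz}.

\begin{thm}\label{thm:planar}
Let $\pi=(r_1,\ldots,r_k)$ be a profile with $k\ge3$. Every planar positive $\pi$-formula is nae-satisfiable if and only if $1/r_1+1/r_2+1/r_3\le1$.
\end{thm}

\begin{proof}
If the inequality fails, then $\cG_{(r_1,r_2,r_3)}$ is a planar positive $\pi$-formula that is not nae-satisfiable. Assume that it holds, and let $\cC$ be a planar positive $\pi$-formula. If $r_1\ge3$, the result quoted above applies. So let $r_1=2$. Then either $r_2\ge4$, or $r_2=3$ and $r_3\ge6$.

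We first eliminate the clauses of type~1. For each such clause $\{x,x'\}$, delete all clauses that contain both $x$ and $x'$, including this one. Then replace $x'$ by $\overline{x}$ in the remaining clauses. Let $\cC'$ be the resulting formula. Any nae-satisfying assignment of $\cC'$ yields one of $\cC$, by giving each $x'$ the value of $\overline{x}$. The incidence graph of $\cC'$ is a minor of that of $\cC$, so it is planar. The remaining clauses have kept their sizes, and each variable of $\cC'$ appears at most twice in each type.

Let $U$ be a set of $n\ge1$ variables of $\cC'$, and put $m=|\cC'[U]|$. By Lemma~\ref{lem:kernel}(b), it suffices to show that $m<n$. We may assume that $m\ge1$. Let $s$ be the total size of the clauses in $\cC'[U]$. The incidence graph of $\cC'[U]$ is simple, bipartite and planar, and it has $n+m\ge3$ vertices. Hence
\[
s\le2(n+m)-4.
\]
If $r_2\ge4$, then $s\ge4m$, and so $m\le n-2$. Otherwise, let $m_2$ be the number of clauses of type~2 in $\cC'[U]$. Then $3m_2\le2n$, and all other clauses have size at least six. Thus $s\ge6m-3m_2\ge6m-2n$, and so $m\le n-1$.
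\end{proof}

\subsection{Instances with a bounded number of preassigned variables}\label{sub:preassigned}

With many partitions, $\sigma(\pi)>1$ does not guarantee a no-instance. For example, take ten partitions into clauses of size nine. A uniformly random assignment fails on a given clause with probability $2^{-8}$, and each clause meets at most $81$ others. Since $\mathrm{e}\cdot82\cdot2^{-8}<1$, the Lov\'asz Local Lemma (see~\cite[Ch.~5]{AS}) yields a nae-satisfying assignment.

The threshold $\sigma(\pi)=1$ reappears for every number of partitions once a few truth values are prescribed. In the problem \textsc{$\pi$-Extension}, we are given a complete positive $\pi$-formula over $V$, not necessarily linear, and an assignment for a set $S\subseteq V$. The question is whether this assignment extends to a nae-satisfying one.

\begin{thm}\label{thm:extension}
Let $\pi=(r_1,\ldots,r_k)$ be a profile, and let $\sigma=\sigma(\pi)$.
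\begin{itemize}
\item If $\sigma>1$ and $r_k\ge3$, then there is a constant $s(\pi)$ such that \textsc{$\pi$-Extension} is \npc\ for instances with $|S|\le s(\pi)$.
\item If $\sigma<1$, then \textsc{$\pi$-Extension} can be solved in time $2^{\sigma|S|/(1-\sigma)}\cdot|V|^{O(1)}$.
\end{itemize}
\end{thm}

\begin{proof}
First, let $\sigma>1$ and $r_k\ge3$. Note that $k\ge3$. We begin by showing that a bounded number of preassigned variables can force the values of arbitrarily many variables that still miss a type.

Put $L=r_1\cdots r_k$ and $M_0=\lceil1/(\sigma-1)\rceil$, and let $N\ge M_0$. For each $M$ with $M_0\le M\le N$, introduce a \emph{layer} $X_M$ of new variables. It is the disjoint union of sets $X_{M,1},\ldots,X_{M,k}$ with $|X_{M,i}|=ML/r_i$, so $|X_M|=\sigma ML$. For $M<N$ and each $x\in X_{M+1,i}$, add a clause of type $i$ that consists of $x$ and $r_i-1$ variables of $X_M\setminus X_{M,i}$. For fixed $M$ and $i$, these clauses can be chosen pairwise disjoint, because $M+1\le\sigma M$ and hence
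\[
(r_i-1)\,|X_{M+1,i}|=(M+1)L-\frac{(M+1)L}{r_i}\le\sigma ML-\frac{ML}{r_i}=|X_M\setminus X_{M,i}|.
\]
A variable of $X_{M,i}$ is linked to the previous layer only by type $i$, and to the next layer only by other types. So we have built a positive $\pi$-formula of size $O(N^2)$.

Preassign the same value to all variables of $X_{M_0}$. Then there is exactly one nae-satisfying extension, in which each layer is constant and consecutive layers have opposite values. In the last layer, the variables of $X_{N,2}$ miss type~1, and those of $X_{N,1}$ miss type~2. Take two disjoint copies of this construction with opposite preassigned values. They supply at least $N$ variables that are forced to be true and miss type~1, and at least $N$ variables that are forced to be false and miss type~2. The number of preassigned variables is $s(\pi):=2\sigma M_0L$, which does not depend on $N$.

We now repeat the reduction in the proof of Theorem~\ref{thm:criterion}, replacing $\EQ(x_1,\ldots,x_t)$ by a cycle of implications in the style of Tovey~\cite{Tovey}. Introduce variables $y_1,\ldots,y_t$, and read indices modulo $t$. For each index $a$, add two clauses:
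\begin{itemize}
\item a clause of type~1 that consists of $x_a$, $y_a$ and $r_1-2$ of the supplied true variables;
\item a clause of type~2 that consists of $y_a$, $x_{a+1}$ and $r_2-2$ of the supplied false variables.
\end{itemize}
We use each supplied variable at most once, so a value of $N$ that is linear in the input size suffices. The two clauses enforce $x_a\Rightarrow\overline{y_a}\Rightarrow x_{a+1}$, and hence all $x_a$ get the same value. Conversely, the clauses are nae-satisfied if all $x_a$ get one value and all $y_a$ the other. Each $x_a$ misses type $k$, as the reduction requires. Lemma~\ref{lem:complete} makes the formula complete without changing the answer and without adding preassigned variables.

Second, let $\sigma<1$, and let $\cC$ be the given formula. We maintain a set $U$ of unassigned variables, initially $V\setminus S$, such that all clauses outside $\cC[U\cup S]$ are already nae-satisfied. As long as $|U|>|\cC[U\cup S]|$, there is a vector $z\ne0$ that vanishes on $S$ and satisfies $A[U\cup S]z=0$. We assign its support according to $\beta_z$ and remove the support from $U$. By Lemma~\ref{lem:kernel}(a), the invariant is preserved. When the process stops, \eqref{eq:count} gives
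\[
|U|\le|\cC[U\cup S]|\le\sigma\,(|U|+|S|),
\]
so $|U|\le\sigma|S|/(1-\sigma)$. The answer is yes if and only if the preassignment extends to a nae-satisfying assignment of $\cC[U\cup S]$. We decide this by trying all assignments for $U$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For positive formulas that consist of three partitions with clause sizes $2\le p\le q\le r$, no-instances exist exactly when $1/p+1/q+1/r>1$. Apart from $(2,2,2)$, the problem is then \npc, even for linear formulas. For planar positive $\pi$-formulas with three or more types, the same inequality for the three smallest sizes decides whether no-instances exist.

Several questions remain. For four partitions, our results do not cover profiles such as $(3,3,3,4)$ and $(2,4,4,4)$, and we do not know whether they admit positive no-instances. Theorem~\ref{thm:extension} leaves out the case $\sigma(\pi)=1$. Finally, one may ask whether the solids are also extremal. For a spherical triple $\pi$, does every complete positive $\pi$-formula on $n$ variables have an assignment that nae-satisfies at least $n$ clauses? By Proposition~\ref{propo:solids}, this bound would be best possible. It would also imply that an instance of profile $(2,3,5)$ can always be nae-satisfied up to a fraction of $1/31$ of its clauses.

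\end{document}
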